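# Comparison Trees Without Expansion Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

A comparison tree splits a set of $n$ points recursively by drawing two random pivots and sending each point to the nearer one. Haghiri, Ghoshdastidar and von Luxburg proved that its height is $O(\tilde c^{\,2}\log n)$ if every set that can occur as a node has expansion rate at most $\tilde c$. We remove this hypothesis. In every metric space the height is $O(s^2\log n)$ with high probability, where $s$ is the size of the largest subset whose members all agree on every triplet comparison within it. This bound is optimal up to a constant factor. We then prove that $s=O(D)$ in Euclidean $\mathbb R^D$. Hence every finite subset of $\mathbb R^D$ has a comparison tree of height $O(D^2\log n)$ with high probability, and we show that the exponent of $D$ cannot be lowered. We also determine the worst-case height under a bounded ordinary expansion rate, up to a factor $\log\log n$.

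## 1 INTRODUCTION

In comparison-based learning, the data lie in a metric space $(\mathcal X,d)$ whose distances are hidden. An algorithm may only ask **triplet comparisons**, that is, whether
$$d(z,x)\le d(z,y).$$
The comparison tree, which goes back to Uhlmann (1991), is among the simplest search structures in this model. Its height controls the number of comparisons needed both to build it and to answer a query.

Haghiri et al. (2017) bounded the height by
$$3\log(e/\epsilon)+96\,\tilde c^{\,2}\log(n/n_0)\tag{1}$$
with probability $1-\epsilon$, where $n_0$ is the leaf size and $\tilde c$ is the *strong expansion rate*. This parameter is fragile. It is exponential in $D$ for a large grid in $\mathbb R^D$, and a single outlier makes it equal to $n$, even on the line. They asked whether their conditions can be substantially weakened. To our knowledge, (1) has remained the best published height bound.

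Later, Haghiri et al. (2018) studied cell diameters in a continuous version of the tree, under a density assumption. Other comparison-based search structures have guarantees in terms of disorder or expansion-type constants (Goyal et al., 2008; Lifshits and Zhang, 2009; Tschopp et al., 2011; Houle and Nett, 2015). Closest to our aim is the work on random hyperplane search trees, which have logarithmic height on every set in general position in $\mathbb R^D$ (Devroye et al., 2009; Devroye and King, 2011). Those trees cut along the hyperplane through $D$ random points, a split that a triplet comparison does not provide.

Our first contribution is a height bound for arbitrary metric spaces, in terms of a purely ordinal parameter. Finiteness of this parameter characterizes the spaces in which all comparison trees have logarithmic expected height. Our second contribution is to show that the parameter is linear in the Euclidean dimension. This gives height $O(D^2\log n)$ with no assumption on the data. Our third contribution is a set of lower bounds showing how little room is left. Throughout, the algorithm itself is unchanged.

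## 2 COMPARISON TREE

Let $S\subseteq\mathcal X$ consist of $n$ distinct points, and let $1\le n_0<n$.

**Construction.** The root is $S$. A node $A$ with $|A|\le n_0$ is a leaf. Otherwise, an ordered pair $(x,y)$ of distinct points of $A$ is drawn uniformly, with fresh randomness. The left child is $\{z\in A:d(z,x)\le d(z,y)\}$, and the right child is the rest of $A$.

**Search.** A query $q$ descends by the same rule. The point closest to $q$ in the leaf that it reaches is returned.

We write $H$ for the height, with the root at depth $0$. Construction takes at most $nH$ comparisons, and a search takes at most $H+n_0$. A *possible node* is a set that occurs as a non-leaf node with positive probability. Logarithms are natural, and $B(x,r)$ and $B^\circ(x,r)$ denote closed and open balls.

## 3 THEORETICAL ANALYSIS

### 3.1 Expansion and Unanimity

The *expansion rate* of a finite set $A$ is the least $c$ such that $|B(x,2r)\cap A|\le c\,|B(x,r)\cap A|$ for all $x\in A$ and $r>0$ (cf. Karger and Ruhl, 2002). The *strong expansion rate* $\tilde c$ of $S$ is the largest expansion rate of a possible node.

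Our parameter does not involve balls. Call a pair $\{x,y\}\subseteq U$ **contested in $U$** if
$$\operatorname{sign}\big(d(z,x)-d(z,y)\big)\in\{-1,0,1\}$$
is not the same for all $z\in U\setminus\{x,y\}$. Call $U$ **unanimous** if it has no contested pair. The **unanimity number** $s$ of a metric space is the supremum of the sizes of its finite unanimous subsets. Passing to a subset cannot increase $s$, and adding a point increases it by at most one.

Let $U$ be finite and unanimous with $|U|\ge4$. Write $x\preceq y$ if the other points of $U$ are at least as close to $x$ as to $y$. This relation is total. It is also transitive, because any three points can be viewed from a fourth. So $U$ can be listed as $x_0,\dots,x_K$ with
$$d(x_k,x_i)\le d(x_k,x_j)\qquad\text{whenever } i<j \text{ and } k\notin\{i,j\}.\tag{2}$$

**Remark.** The family of sets written down by Haghiri et al. (2017) is larger than the family of possible nodes. It admits every subset of a set $\{z\in S:d(z,x)\le d(z,y)\}$ that has more than $n_0$ points. If $\hat c\ge\tilde c$ denotes the resulting rate, then $s\le2\max(\hat c,n_0)$.

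To see this, note that $\hat c\ge2$, so we may assume $s=K+1\ge4$ and use (2). The points $x_0,\dots,x_{K-1}$ are at least as close to $x_0$ as to $x_K$. The distances from $x_{K-1}$ to its predecessors lie in $[r,2r]$, where $r=d(x_0,x_{K-1})$. One of the intervals $[r,3r/2]$ and $(3r/2,2r]$ contains at least half of them. The corresponding points, together with $x_{K-1}$, form a set of size at least $s/2$ whose expansion rate equals its size.

### 3.2 Main Results

**Theorem 1 (Height in an arbitrary metric space).** *Let $S$ have unanimity number $s$, and let $\epsilon\in(0,1)$. With probability at least $1-\epsilon$,*
$$H\le\Big\lceil 16\,s^2\log\frac n{n_0}+7\,s\log\frac1\epsilon\Big\rceil .$$

Every split of a unanimous set cuts off a single point, and subsets of unanimous sets are unanimous. Theorem 1 therefore gives a dichotomy for every metric space $\mathcal X$. If $\mathcal X$ has finite unanimity number, all its $n$-point subsets have expected height $O(\log n)$. Otherwise, for every $n>n_0$, some $n$-point subset has height $n-n_0$ with probability one.

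**Theorem 2 (Unanimity and dimension).** *Euclidean $\mathbb R^D$ has $s\le42D+1$. Every $D$-dimensional normed space has $s\le3^D$.*

Equilateral sets are unanimous. Thus $s\ge D+1$ in Euclidean space and $s\ge2^D$ in $\ell_\infty^D$, so both types of growth are correct.

**Corollary 3 (Arbitrary Euclidean data).** *For every set of $n$ points in Euclidean $\mathbb R^D$, with probability at least $1-n^{-D}$, the height is $O(D^2\log n)$. On this event the construction uses $O(D^2n\log n)$ triplet comparisons, and every query uses $O(D^2\log n+n_0)$. The implied constants are absolute.*

This follows at once from Theorems 1 and 2. Our method also improves (1) in terms of expansion rates.

**Theorem 4 (Height under expansion conditions).** *Each of the following holds with probability at least $1-\epsilon$.*

*(a) If $S$ itself has expansion rate $c$, with no condition on its subsets, then*
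$$H\le\big\lceil 64\,c^{12}\log n\,\log(n/n_0)+13\,c^6\log(1/\epsilon)\big\rceil .$$

*(b) We always have $H<3\log(e/\epsilon)+14\,\tilde c^{\,2}\log(n/n_0)$. If no distinct $x,y,z\in S$ satisfy $d(x,z)=d(y,z)=d(x,y)/2$, then $\tilde c^{\,2}$ can be replaced by $\tilde c$.*

The next theorem is proved in Section 4.

**Theorem 5 (Lower bounds).** *Let $n_0=1$.*

*(a) For all integers $L\ge4$ and $N\ge L^8$, there is a metric space with $n=LN$ points and $s\le3L$ such that*
$$\mathsf P\big(H\ge\tfrac15L^2\log n\big)\ge\tfrac12,\qquad \mathsf P(H\ge t)\ge e^{-4t/L}\quad\text{for integers }0\le t\le N/2 .$$

*(b) For every sufficiently large $D$ and infinitely many $n$, some $n$-point set in Euclidean $\mathbb R^D$ has $H=\Omega(D^2\log n/\log^3D)$ with probability at least $1/2$.*

*(c) For infinitely many $n$, some $n$-point metric space with expansion rate $2$ has $\mathsf EH=\Omega(\log^2n/\log\log n)$.*

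By (a), both terms of Theorem 1 have the optimal order. By (c), the bound (1) becomes false if $\tilde c$ is simply replaced by the ordinary expansion rate.

*Table 1: Order of the worst-case height for $n_0=1$.*

| Class of inputs | Upper bound | Lower bound |
|---|---|---|
| Unanimity number at most $s$ | $s^2\log n$ | $s^2\log n$ |
| Subsets of Euclidean $\mathbb R^D$ | $D^2\log n$ | $D^2\log n/\log^3D$ |
| Bounded ordinary expansion rate | $\log^2n$ | $\log^2n/\log\log n$ |

The strong expansion rate also disappears from the error bound of Haghiri et al. (2017, Theorem 3). We retain their condition on the query.

**Corollary 6 (Exact nearest neighbor).** *Let $x_q$ be a nearest neighbor of $q$ in $S$, and let $C>0$ and $\alpha\in(0,1]$. Suppose that for every possible node $A\ni x_q$ and every $x\in A\setminus\{x_q\}$,*
$$\big|B\big(q,d(q,x)+2d(q,x_q)\big)\cap A\big|\le\big|B^\circ\big(q,d(q,x)\big)\cap A\big|+C|A|^{1-\alpha}.$$
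*Then the search fails to return a nearest neighbor with probability at most $32\,Cs^2n_0^{-\alpha}/\alpha$.*

#### 3.2.1 Proof of Theorem 1

For the random split of a node $A$, let $g\in(0,1/2]$ be the size of the smaller child divided by $|A|$. We use two lemmas.

**Lemma 7 (Balance of one split).** *For every $A\subseteq S$ with $|A|\ge2$, we have $\mathsf E\min(1,2sg)\ge1/(4s)$.*

**Lemma 8 (From balance to height).** *Let $\kappa,p>0$, and suppose that $\mathsf E\min(1,\kappa g)\ge p$ at every possible node. Put $\lambda=-\log(1-(1-1/e)p)$, so that $\lambda\ge0.63\,p$. With probability at least $1-\epsilon$,*
$$H\le\Big\lceil\frac{(\kappa+1)\log(n/n_0)+\log(1/\epsilon)}{\lambda}\Big\rceil .$$

Take $\kappa=2s$ and $p=1/(4s)$. Then $1/\lambda\le6.4\,s$, and $\kappa+1\le2.5\,s$ because $s\ge2$. This gives Theorem 1.

The proofs below use averaging over small subsets and moments of node sizes. Both devices appear in Devroye and King (2011), and the second also appears in Haghiri et al. (2017).

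*Proof of Lemma 7.* Let $m=|A|$. If $m<2s$, then $2sg\ge2s/m>1$ and we are done.

Otherwise, choose a uniform subset $U\subseteq A$ of size $2s$, and then a uniform ordered pair $(x,y)$ of distinct points of $U$. This pair has the distribution of the pivots. Let $E$ be the event that $U\setminus\{x,y\}$ meets both children.

Deleting one endpoint of each contested pair of $U$ leaves a unanimous set. So $U$ has at least $s$ contested pairs. For a contested pair, at least one of its two orderings produces $E$. Indeed, one ordering separates the sign $1$ from $\{-1,0\}$, and the other separates $-1$ from $\{0,1\}$. Hence
$$\mathsf P(E)\ge\frac{s}{2s(2s-1)}\ge\frac1{4s}.$$

Now condition on $(x,y)$. The smaller child contains $gm-1$ points besides its pivot, and $E$ requires one of them to lie in $U$. By a union bound and $g\le1/2$,
$$\mathsf P(E\mid x,y)\le\min\Big(1,(2s-2)\frac{gm-1}{m-2}\Big)\le\min(1,2sg).$$
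Taking expectations proves the lemma. ∎

*Proof of Lemma 8.* Since $g\le1-g$,
$$g^{\kappa+1}+(1-g)^{\kappa+1}\le(1-g)^\kappa\le e^{-\kappa g}\le1-(1-1/e)\min(1,\kappa g).$$
Let $Z_h$ be the sum of $|A|^{\kappa+1}$ over the non-leaf nodes at depth $h$. The display gives $\mathsf EZ_{h+1}\le e^{-\lambda}\mathsf EZ_h$. If $H>h$, then $Z_h\ge n_0^{\kappa+1}$. Markov's inequality yields $\mathsf P(H>h)\le(n/n_0)^{\kappa+1}e^{-\lambda h}$. ∎

#### 3.2.2 Proof of Theorem 2

It suffices to consider a unanimous set $x_0,\dots,x_K$ with $K\ge3$, ordered as in (2). Translate it so that $x_0=0$. Put $r_i=\|x_i\|$, and $u_i=x_i/r_i$ for $i\ge1$. By (2),
$$0<r_1\le\dots\le r_K,\qquad \|x_k-x_i\|\ge r_k\quad(0\le i<k).\tag{3}$$

In any norm, for $1\le i<k$,
$$r_k\le\|x_k-x_i\|\le(r_k-r_i)+r_i\|u_k-u_i\|.$$
So $0,u_1,\dots,u_K$ are at mutual distance at least $1$. The open balls of radius $1/2$ around them are disjoint and lie in $B(0,3/2)$. Comparing volumes gives $K+1\le3^D$.

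This packing argument is standard. Tabaghi et al. (2020) use a similar reduction to spherical packing for their ordinally dense sets. Condition (3) alone allows exponentially many points even in Euclidean space, so a linear bound has to use more of (2).

From now on the norm is Euclidean. We show that the unit vectors
$$v_i=\frac{x_i-x_{i-1}}{\|x_i-x_{i-1}\|},\qquad1\le i\le K,$$
are nearly orthogonal on average. Define
$$\omega_i=1-\frac{r_i^2}{r_{i+1}^2}\quad(1\le i<K),\qquad \varphi_k(i)=\|x_k-x_i\|^2-r_k^2=r_i^2-2\langle x_k,x_i\rangle\quad(0\le i<k).$$
We have $\varphi_k(0)=0$. By (2), the increments $\delta_k(i)=\varphi_k(i)-\varphi_k(i-1)$ are nonnegative for $1\le i<k$.

**Lemma 9 (Bessel inequality across scales).** *For every unit vector $u$, we have $\sum_{i=1}^{K-1}\omega_i\langle u,u_i\rangle^2\le5$.*

**Lemma 10 (Square-summable increments).** *For $2\le k\le K$, we have $\sum_{i=1}^{k-1}\dfrac{\delta_k(i)^2}{r_i^2r_k^2}\le39$.*

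We first deduce the theorem. For $1\le i\le k-2$,
$$2\langle x_k-x_{k-1},\,x_i-x_{i-1}\rangle=\delta_{k-1}(i)-\delta_k(i).$$
Both increments are nonnegative, and $\|x_j-x_{j-1}\|\ge r_j$ for all $j$ by (3). Therefore
$$\langle v_k,v_i\rangle^2\le\frac14\left(\frac{\delta_{k-1}(i)^2}{r_i^2r_{k-1}^2}+\frac{\delta_k(i)^2}{r_i^2r_k^2}\right).$$
Lemma 10 and $\langle v_k,v_{k-1}\rangle^2\le1$ give $\sum_{i<k}\langle v_k,v_i\rangle^2\le41/2$.

The Gram matrix $G$ of $v_1,\dots,v_K$ thus has $\operatorname{tr}G=K$ and $\operatorname{tr}G^2\le42K$. It has at most $D$ nonzero eigenvalues. The usual trace bound on rank (see Alon, 2009), which is Cauchy–Schwarz for these eigenvalues, gives $K^2\le42KD$. Hence $K\le42D$, proving Theorem 2.

*Proof of Lemma 9.* By (3), $\langle u_i,u_j\rangle\le M_{ij}$, where
$$M_{ii}=1,\qquad M_{ij}=\frac{\min(r_i,r_j)}{2\max(r_i,r_j)}\quad(i\ne j).$$
Since $0\le\omega_j\le2(1-r_j/r_{j+1})$, we have
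$$\omega_jr_j\le2(r_{j+1}-r_j),\qquad \frac{\omega_j}{r_j}\le2\Big(\frac1{r_j}-\frac1{r_{j+1}}\Big).$$
These bounds telescope, and so
$$\sum_j\omega_jM_{ij}=\frac{\omega_i}2+\frac1{2r_i}\sum_{j<i}\omega_jr_j+\frac{r_i}2\sum_{j\ge i}\frac{\omega_j}{r_j}\le\frac52 .$$
For nonnegative numbers $a_i$, the inequality $2a_ia_j\le a_i^2+a_j^2$ now gives
$$\Big\|\sum_i\omega_ia_iu_i\Big\|^2\le\sum_{i,j}\omega_i\omega_jM_{ij}a_ia_j\le\frac52\sum_i\omega_ia_i^2 .$$
For real $a_i$, separate the positive and negative parts and use $\|y-z\|^2\le2\|y\|^2+2\|z\|^2$. This gives $\|\sum_i\omega_ia_iu_i\|^2\le5\sum_i\omega_ia_i^2$.

Finally take $a_i=\langle u,u_i\rangle$. Then
$$\sum_i\omega_ia_i^2=\Big\langle u,\sum_i\omega_ia_iu_i\Big\rangle\le\Big(5\sum_i\omega_ia_i^2\Big)^{1/2},$$
which proves the lemma. ∎

*Proof of Lemma 10.* As $\varphi_k$ is nonnegative and nondecreasing, $\delta_k(i)^2\le\varphi_k(i)^2-\varphi_k(i-1)^2$. Summation by parts gives
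$$\sum_{i=1}^{k-1}\frac{\delta_k(i)^2}{r_i^2r_k^2}\le\sum_{i=1}^{k-1}\omega_i\Big(\frac{\varphi_k(i)}{r_ir_k}\Big)^2+\frac{\varphi_k(k-1)^2}{r_k^4}.$$
The last term is at most $9$, since $0\le\varphi_k(k-1)\le3r_k^2$. For the sum on the right, note that
$$\frac{\varphi_k(i)}{r_ir_k}=\frac{r_i}{r_k}-2\langle u_k,u_i\rangle,\qquad \sum_{i=1}^{k-1}\omega_i\frac{r_i^2}{r_k^2}\le\sum_{i=1}^{k-1}\frac{r_{i+1}^2-r_i^2}{r_k^2}\le1 .$$
By Minkowski's inequality and Lemma 9, that sum is at most $(1+2\sqrt5)^2<30$. ∎

#### 3.2.3 Proof of Theorem 4

*Part (a).* We combine the smallest-heavy-ball device of Har-Peled and Mendel (2006) with a growth argument like the one used for cover trees (Beygelzimer et al., 2006). Put $\beta=1/(2c^6)$ and $\kappa=4c^6\log n$, so that $\beta\ge1/\kappa$. We show that $\mathsf P(g\ge1/\kappa)\ge\beta/4$ at every possible node $A$. Lemma 8 with $p=\beta/4$ then gives the claim.

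Let $m=|A|$. Among the balls centered in $A$ that contain at least $\beta m$ points of $A$, choose one of least radius, $B(o,\rho)$. If $\rho=0$, then $g\ge1/m\ge\beta$ always. So assume $\rho>0$.

Take a maximal subset of $B(o,4\rho)\cap A$ with mutual distances greater than $\rho/2$. The balls of radius $\rho/4$ around its points are disjoint, and they all lie within distance $33\rho/4\le2^6\rho/4$ of each center. Applying the expansion bound six times to the ball with the fewest points of $S$ shows that there are at most $c^6$ centers. The balls of radius $\rho/2$ around them cover $B(o,4\rho)\cap A$, and each contains fewer than $\beta m$ points of $A$. Hence $F=A\setminus B(o,4\rho)$ has at least $m/2$ points.

Partition $F$ into classes greedily. At step $j$, let $y_j$ be a remaining point closest to $o$, and put $r_j=d(o,y_j)$. The $j$th class consists of the remaining points in $B(y_j,r_j/8)$.

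For $i<j$ we have $d(y_i,y_j)>r_i/8$ and $d(y_i,y_j)\ge r_j-r_i$, so $d(y_i,y_j)>r_j/9$. The balls $B(y_j,r_j/18)$ are therefore disjoint, and they miss $o$. Let $\mu_j$ count the points of $S$ in the $j$th ball, and put $W_j=1+\mu_1+\dots+\mu_j$. Then
$$W_j\le|B(y_j,37r_j/18)\cap S|\le c^6\mu_j,$$
so $W_{j-1}\le(1-c^{-6})W_j$. Since $W_0=1$ and $W_j\le n$, there are at most $c^6\log n=\kappa/4$ classes. Consequently, at least $m/4$ points lie in classes of size at least $m/\kappa$.

With probability at least $\beta/4$, the left pivot $x$ lies in $B(o,\rho)$ and the right pivot $y$ lies in such a class. In that case put $r=d(o,y)>4\rho$. Points of $B(o,\rho)$ are within $2\rho$ of $x$ and farther than $3\rho$ from $y$. Points in the class of $y$ are within $r/4$ of $y$ and farther than $r/2$ from $x$. Thus both children have at least $m/\kappa$ points.

*Part (b).* We refine the rank argument of Haghiri et al. (2017). Let $x,y$ be the pivots of a node $A$ of size $m$, and let $r=d(x,y)$. Fixing $x$ and sorting the other points by their distance from $x$ shows that $|B(x,r)\cap A|<m/4$ has probability at most $1/4$. The same holds for $y$. So with probability at least $1/2$, both balls contain at least $m/4$ points of $A$.

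Each pivot's child contains all points of $A$ within distance $r/4$ of that pivot. If there are no exact midpoints, it contains all those within distance $r/2$. On the above event we get $g\ge1/(4\tilde c^{\,2})$ in general, and $g\ge1/(4\tilde c)$ without midpoints. Apply Lemma 8 with $p=1/2$, for which $1/\lambda<2.7$. ∎

#### 3.2.4 Proof of Corollary 6

The estimate for one split follows Haghiri et al. (2017). Suppose a node of size $m$ sends $q$ to the pivot $x$ and $x_q$ to the other pivot $y$. Then $x\ne x_q$, and
$$d(q,x)\le d(q,y)\le d(q,x_q)+d(x_q,x)\le d(q,x)+2d(q,x_q).$$
For each $x$, the hypothesis allows at most $Cm^{1-\alpha}$ such points $y$. Counting both orders of the pivots, the split separates $q$ from $x_q$ with probability at most $2Cm^{-\alpha}$.

Let $m_0>\dots>m_\tau$ be the node sizes on the path of $q$. The failure probability is at most $2C\,\mathsf E\sum_{t<\tau}m_t^{-\alpha}$. Lemma 7 gives $\mathsf Eg\ge1/(8s^2)$ at each node, and $m_t-m_{t+1}\ge gm_t$. Therefore
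$$\mathsf E\sum_{t<\tau}m_t^{-\alpha}\le8s^2\,\mathsf E\sum_{t<\tau}\frac{m_t-m_{t+1}}{m_t^{1+\alpha}}\le8s^2\Big(\int_{n_0}^\infty\frac{du}{u^{1+\alpha}}+n_0^{-\alpha}\Big)\le\frac{16s^2}{\alpha}n_0^{-\alpha}.$$
The term $n_0^{-\alpha}$ accounts for the last split. ∎

## 4 LOWER BOUNDS

This section proves Theorem 5, so $n_0=1$ throughout. The first two constructions share a mechanism. The data form $L$ blocks, and a split makes real progress only when both pivots fall in the same block. That happens about once in $L$ splits, and it affects only one of the $L$ blocks.

### 4.1 General Metric Setting

Let $S=\{1,\dots,L\}\times\{1,\dots,N\}$, where the first coordinate is the block. Put $t_i=2^{i-N-2}$. For distinct points, define
$$d\big((a,i),(b,j)\big)=2L+1+a+b+\begin{cases}|t_i-t_j|&\text{if }a=b,\\ t_i+t_j&\text{if }a\ne b.\end{cases}$$
All nonzero distances are within a factor $2$ of each other, so $d$ is a metric. Among any four points of a block, the middle pair is contested. Hence $s\le3L$.

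We follow one path from the root.

* If the pivots lie in different blocks, the pivot in the higher block is alone in its child. We follow the other child.
* If the pivots are $(a,i)$ and $(a,j)$ with $i<j$, the child of $(a,j)$ consists of the current points $(a,l)$ with $l\ge j$. We again follow the other child.

Let $w_a$ be the current size of block $a$. Put $m=\sum_aw_a$ and $\Psi=\sum_a1/w_a$. Stop when $\Psi>1/(2L+1)$. Until then, every $w_a$ is at least $2L+1$.

Both pivots fall in block $a$ with probability $w_a(w_a-1)/(m(m-1))$. Given this, the new block size equals $j$ with probability $2j/(w_a(w_a-1))$, for $1\le j<w_a$. Its reciprocal therefore has mean $2/w_a$. In total, these splits contribute at most $\sum_a(w_a-1)/(m(m-1))\le1/m$ to the expected increase of $\Psi$. Splits across blocks contribute at most
$$\sum_b\frac{2w_b}m\cdot\frac1{w_b(w_b-1)}\le\frac1m .$$

By Cauchy–Schwarz, $2/m\le2\Psi/L^2$. After $T=\lfloor L^2(\log N)/4\rfloor$ steps, the stopped process thus satisfies
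$$\mathsf E\Psi\le(L/N)\,e^{2T/L^2}\le L/\sqrt N .$$
By Markov's inequality, it has stopped by then with probability at most $3L^2/\sqrt N<1/2$. If it has not stopped, then $H>T$, and so $H\ge L^2(\log N)/4\ge L^2(\log n)/5$.

For the tail bound, suppose that all splits so far were across blocks and that there were at most $N/2$ of them. Then $m\ge LN/2$, and the next pivots share a block with probability at most $N/m\le2/L$. Hence $\mathsf P(H\ge t)\ge(1-2/L)^t\ge e^{-4t/L}$ for $t\le N/2$. This proves (a). ∎

### 4.2 Euclidean Setting

Let $L\ge128$ and $k=\lceil64\log L\rceil$. There is a set $V$ of $L$ unit vectors in $\mathbb R^k$ with pairwise inner products at most $1/4$. Indeed, by Hoeffding's inequality, two random normalized sign vectors violate this with probability at most $e^{-k/32}\le L^{-2}$.

Write $\mathbb R^{Lk}$ as a sum of $L$ orthogonal copies of $\mathbb R^k$, and place the block $2^aV$ in the $a$th copy. Let $P$ be the union of the blocks. If $x$ lies in a lower block than $y$, then every $z\in P\setminus\{y\}$ is strictly closer to $x$ than to $y$:

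* If $z$ is in neither block, this follows from orthogonality and $\|x\|<\|y\|$.
* If $z$ is in the block of $x$, then $\|z-x\|^2\le4\|x\|^2<\|z-y\|^2$.
* If $z$ is in the block of $y$, then $\|z-x\|^2\le\frac54\|y\|^2<\frac32\|y\|^2\le\|z-y\|^2$.

Rescale the points by generic factors close to $1$. This preserves the strict comparisons and ensures that no point of $P$ is equidistant from two others. When two pivots share a block, all other blocks then follow the pivot of smaller norm.

Define $S_0=\{0\}$ and $S_\ell=P+\eta_\ell S_{\ell-1}$. Thus $S_\ell$ consists of $L^2$ scaled *copies* of $S_{\ell-1}$, one for each point of $P$. Choose $\eta_\ell>0$ so small that the copies are disjoint, and that pivots in different copies divide whole copies exactly as the corresponding points divide $P$. Then $|S_\ell|=L^{2\ell}$.

Let $T=\lfloor L^2/64\rfloor\ge2L$. We prove by induction that the tree on $S_\ell$ has height at least $\ell T/2$ with probability at least $1/2$. This is trivial for $\ell=0$. For $\ell\ge1$, follow a path from the root for $T$ splits, distinguishing three cases.

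1. The pivots lie in different blocks. One child is a single intact copy, and we follow the other child.
2. The pivots lie in different copies in the same block. We follow the child containing the other blocks.
3. The pivots lie in the same copy. We declare failure and stop.

We also declare failure and stop once case 2 has occurred at least $L/2$ times.

Before failure, the current node is a union of at least $L^2/2-T\ge L^2/4$ whole copies. At each step, case 2 therefore has conditional probability at most $4/L$, and case 3 at most $4/L^2$. By a union bound and Markov's inequality, the probability of failure is at most
$$\frac{4T}{L^2}+\frac{4T/L}{L/2}\le\frac3{16}.$$

Without failure, case 1 occurs at least $T/2-L/2\ge2$ times in the second half of the path. So two intact copies appear as nodes at depth at least $T/2$. Conditionally on the path, their subtrees are independent and distributed as the tree on $S_{\ell-1}$. At least one has height at least $(\ell-1)T/2$ with probability at least $3/4$. Since $\frac{13}{16}\cdot\frac34>\frac12$, the induction is complete.

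With $n=L^{2\ell}$, the height is $\Omega(L^2\log n/\log L)$. Given $D$, take the largest $L$ with $L\lceil64\log L\rceil\le D$. Then $L=\Theta(D/\log D)$, which proves (b). ∎

### 4.3 Bounded Expansion Rate

The idea is that a single split can extract a very irregular subset from a regular space.

**The space.** Let $S=\{0,1\}^N$ with $N$ large. For distinct strings whose longest common prefix has length $\ell$, put $u(x,y)=4^{N-\ell}$. Let $d=u+\pi$ on distinct pairs, where $\pi$ is a symmetric function with values in $[0,1]$, specified below. Since $u$ is an ultrametric with values at least $4$, the function $d$ is a metric. Moreover, $\pi$ affects a comparison only when $u$ gives a tie.

Let $Q_j(x)$ be the set of strings that agree with $x$ outside the last $j$ positions, with $Q_j(x)=S$ for $j\ge N$. If $4^j+1\le r<4^{j+1}+1$, then $B(x,r)\supseteq Q_j(x)$ and $B(x,2r)\subseteq Q_{j+1}(x)$. If $r<2$, both balls are singletons. So the expansion rate is $2$.

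Put
$$L=\lfloor N/4\rfloor,\qquad b=\lceil\log_2(8L)\rceil,\qquad J=\lfloor N/(4b)\rfloor,\qquad w_j=2^{b(J+1-j)}.$$
For $1\le j\le J$ and $1\le i\le L$, choose a *cluster* $C_{j,i}$ of $w_j$ strings with prefix $1^j01^{i-1}0$. This is possible because the prefix has length at most $N/2+1$ and $w_j\le2^{N/4}$.

Let $A_j=\bigcup_iC_{j,i}$. Let $A_0$ and $Y$ be the sets of all strings with prefixes $00$ and $01$, respectively. With $z^*=1^N$, put
$$V_j=\{z^*\}\cup A_j\cup\dots\cup A_J\quad(0\le j\le J),\qquad V_{J+1}=\{z^*\}.$$
For $1\le j\le J$ we have $|V_{j+1}|\le Lw_j\sum_{t\ge1}2^{-bt}\le w_j/4$.

Set $h=1/(2i)$ on $C_{j,i}$ and $h(z^*)=0$. For $x,y\in V_1$, let $\pi(x,y)=h(x)+h(y)$. For a string $z$ beginning with $1$, let
$$\pi(z,y)=\tfrac12\quad(y\in Y),\qquad \pi(z,x)=\mathbf 1(z\notin V_1)\quad(x\in A_0).$$
Extend $\pi$ symmetrically, and set its remaining values to $0$.

**Reduction to the sets $V_j$.** With probability at least $1/8$, the root has one pivot in $A_0$ and one in $Y$. One child is then exactly $V_0$. Writing $e_j$ for the expected depth of $z^*$ in the tree on $V_j$, we get $\mathsf EH\ge e_0/8$.

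In the tree on $V_j$, a split with a pivot in $A_j$ never separates two points of $V_{j+1}$. If the other pivot is in $V_{j+1}$, all these points follow it, because they share the prefix $1^{j+1}$ with it. If both pivots are in $A_j$, then $u$ gives a tie, and the difference in $\pi$ is the same for all points of $V_{j+1}$.

Conditionally on both pivots lying in $V_{j+1}$, they are a uniform pair from the current part of $V_{j+1}$. Along the path of $z^*$, these splits are therefore distributed as the splits along its path in a tree on $V_{j+1}$. It follows that $e_j-e_{j+1}$ is the expected number of splits on the path that have a pivot in $A_j$. In particular, $e_0\ge e_1$.

**Counting the splits.** Fix $j\ge1$. A split with both pivots in $A_j$ removes at most $w_j$ points from the node of $z^*$. To see this, suppose first that the pivots lie in $C_{j,i}$ and $C_{j,i'}$ with $i<i'$. Every point outside $C_{j,i}$ follows the second pivot, either because of a longer common prefix or because $h$ is smaller there. If instead the pivots share a cluster, every point outside that cluster is tied and goes left.

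After at most $L/2$ such splits, at least $Lw_j/2$ points remain. The next split then has a pivot in $V_{j+1}$ with probability at most
$$\frac{2(w_j/4)}{Lw_j/2}=\frac1L .$$
So with probability at least $1/2$, the first $\lfloor L/2\rfloor$ splits all have both pivots in $A_j$. This gives $e_j-e_{j+1}\ge\lfloor L/2\rfloor/2$, and
$$\mathsf EH\ge\frac{J\lfloor L/2\rfloor}{16}=\Omega\Big(\frac{N^2}{\log N}\Big).$$
Since $n=2^N$, this proves (c). ∎

## 5 CONCLUSIONS

In the worst case, the height of a comparison tree is governed by the size of unanimous subsets, and the dependence is quadratic. Euclidean space has only small unanimous subsets. The tree therefore has height $O(D^2\log n)$ on all Euclidean data, regardless of density, spread or outliers.

Two gaps remain: a factor $\log^3D$ in Euclidean space, and a factor $\log\log n$ under a bounded ordinary expansion rate. We have not optimized the constant in Theorem 2 or the powers of $c$ in Theorem 4(a). Finally, our height bounds concern the cost of the search. The accuracy guarantee in Corollary 6 still needs a condition on the query.
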